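# Cones which admit convexifying changes of variable

Claude

*Autonomous unpublished manuscript*

A finite-dimensional $C^2$ minimization problem, with a cone constraint $-g(x)\in S$ and an equality constraint of full rank, is considered at a point where $g$ vanishes. Every Fritz John multiplier is assumed to give a positive definite Lagrangian Hessian on the $n$-dimensional tangent space. The proper cones $S$ for which every such problem becomes convex under a local change of variable are determined. For $n\ge3$ they are the half-line, the quadrant and the three-dimensional circular cone; for $n=2$ they are all the circular cones. Under a constraint qualification every circular cone will serve, and in all sufficiently large dimensions no other cone will.

## 1. Introduction

Craven [3] gave sufficient Fritz John conditions for problems with arbitrary cones. To allow a nonconvex equality constraint, he parametrized its solution set by the tangent space, and assumed convexity in the new variable. Invex functions [4] and convex transformable programs [6] continue this idea; see [11] for recent constructions. In that work, a convexifying change of variable is assumed, and its consequences are derived.

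The question considered here is when such a change of variable exists. Multipliers, and the Lagrangian Hessians attached to them, do not depend on the coordinates (see Mascarenhas [10]). These Hessians must therefore be positive semidefinite, and one might expect positive definiteness to suffice. Theorem 1 shows that, with three or more free variables, it always suffices for exactly three cones. Under a constraint qualification, Theorem 3 shows that it suffices for circular cones, and for no other cone of sufficiently large dimension. No smoothness or symmetry of the cone is assumed. The classification under a constraint qualification remains incomplete in the intermediate dimensions.

The question reduces to the lifting of quadratic maps or, dually, the extension of positive matrix-valued maps. The closest earlier results concern numerical ranges. The positive result for the three-dimensional circular cone in Theorem 1 is essentially a dilation theorem of Choi and Li [2]. Li and Poon [9] used ellipses with several contact points to exclude dilations for particular plane sets, and that device is applied here to an arbitrary cone. The main step in high dimensions is a rigidity theorem (Theorem 2). It is suggested by Blaschke's characterization of ellipsoids by flat shadow boundaries, but flatness is available only on part of each shadow boundary. The use of a symmetry group to overcome this recalls Gromov's work on Banach's isometric subspace problem.

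## 2. Preliminaries

All spaces are finite-dimensional, and real unless otherwise stated; $\mathbb B$ denotes a closed Euclidean unit ball. A cone is *proper* if it is closed, convex and pointed, with nonempty interior. Its dual cone is marked by an asterisk. Linearly isomorphic cones are identified. The *circular* cones are
$$L_m=\{(t,x)\in\mathbf R\times\mathbf R^{m-1}:t\ge|x|\};$$
thus $L_1=\mathbf R_+$ and $L_2\cong\mathbf R_+^2$. For a proper cone $V$, a map $F$ is *$V$-convex* if
$$(1-\tau)F(x)+\tau F(y)-F((1-\tau)x+\tau y)\in V\qquad(x\ne y,\ 0<\tau<1),$$
and *strictly* so if these vectors lie in $\operatorname{int}V$.

The following known results will be needed.

**THEOREM 0.**

(i) (John [7].) *A convex body has a unique inscribed ellipsoid of greatest volume. A plane convex body meets the boundary of its circumscribed ellipse of least area in at least three points.*

(ii) ([1, §16].) *A convex body is an ellipsoid if all its plane sections through one interior point are ellipses.*

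(iii) (Ewald, Larman and Rogers [5].) *The directions of segments in the boundary of a convex body form a null set in the sphere.*

(iv) (Dvoretzky's theorem, in the form given in [8].) *Given $k$ and $\varepsilon>0$, every convex body of sufficiently large dimension has a $k$-dimensional section through its interior, some affine image of which lies between $\mathbb B$ and $(1+\varepsilon)\mathbb B$.*

(v) (Fejér–Riesz; [12, Chapter 6].) *A Hermitian matrix polynomial of degree at most $4$, positive semidefinite for real $s$, equals $M(s)^*M(s)$ for a complex matrix polynomial $M$ of degree at most $2$.*

(vi) (Jordan's theorem.) *Each finite subgroup of $O(k)$ has a normal abelian subgroup whose index is bounded in terms of $k$.*

Let $S\subset Y$ be a proper cone of dimension $m\ge1$. Consider the problem

(P) $\qquad$ minimize $\{f(x):-g(x)\in S,\ h(x)=0\}$,

where $f,g,h$ are $C^2$ near $a$, $g(a)=0$, $h(a)=0$, and $h'(a)$ is surjective. The equality constraint may be absent. Identify $\ker h'(a)$ with $\mathbf R^n$. A *multiplier* is a solution of

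(F) $\qquad rf'(a)+vg'(a)+wh'(a)=0,\qquad 0\ne(r,v)\in\mathbf R_+\times S^*$.

The problem is *regular* if no multiplier has $r=0$; this is the usual constraint qualification. The second order hypothesis is:

(H) $\qquad$ for every multiplier, $rf''(a)+vg''(a)+wh''(a)$ is positive definite on $\ker h'(a)$.

Following [3], a *chart* is a homeomorphism $\varphi$ from a convex neighbourhood of $0$ in $\ker h'(a)$ onto a neighbourhood of $a$ in $h^{-1}(0)$, with $\varphi(\zeta)=a+\zeta+o(|\zeta|)$. It need not be differentiable elsewhere. Call (P) *(strictly) convexifiable* if $(f,g)\circ\varphi$ is (strictly) $(\mathbf R_+\times S)$-convex for some chart.

REMARK. A hypothesis on $f\circ\varphi$ is needed, rather than the pseudoconvexity of $f$ assumed in [3, Theorem 4]. Indeed, the linear function $x_2$ has a strict maximum on the curve $x_2+x_1^2=0$.

Let $V$ be a proper cone in a space $E$, and fix $e\in\operatorname{int}V$. Let $W\subset E$ be a subspace, and let $Q:\mathbf R^n\to E$ be quadratic (quadratic maps are always homogeneous).

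- The pair $(Q,W)$ is *admissible* if $Q(u)\in\operatorname{int}V+W$ for all $u\neq0$.
- A *lifting* is a $V$-valued map $Q+B$, with $B:\mathbf R^n\to W$ quadratic. It is *strict* if its values for $u\ne0$ lie in $\operatorname{int}V$.
- The pair is an *obstruction for $V$ on $\mathbf R^n$* if $\dim W\le n$, $W\cap V=\{0\}$, and $Q(\mathbf R^n)\subset V+W$, but there is no lifting.

An obstruction for a linear section of $V$ is also one for $V$. An obstruction on $\mathbf R^n$ gives one on $\mathbf R^{n+1}$, by ignoring the last variable.

For (P), take $V=\mathbf R_+\times S$. Let $\psi$ be a $C^2$ chart given by the implicit function theorem, and set
$$G=(f,g)\circ\psi,\qquad A=G'(0),\qquad W=A(\mathbf R^n),\qquad Q(u)=\tfrac12G''(0)[u]^2. \tag{1}$$
A nonzero $\lambda=(r,v)\in V^*$ belongs to a multiplier exactly when $\lambda A=0$, and then $2\lambda Q$ is the form in (H). By separation, (H) holds if and only if $(Q,W)$ is admissible.

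**LEMMA 1.** *If the pair in* (1) *has a strict lifting, then* (P) *is strictly convexifiable by a $C^2$ chart. If* (P) *is convexifiable, then $(Q+\delta|\cdot|^2e,W)$ has a lifting for every $\delta>0$.*

**Proof.** If $Q+B$ is a strict lifting, write $B=AC$ with $C$ quadratic. The second derivative of $G(\zeta+C(\zeta))$ at $0$ is $2(Q+B)$, so this map is strictly $V$-convex near $0$.

Conversely, every chart is locally $\psi\circ\varphi$, with $\varphi$ continuous and $\varphi(\zeta)=\zeta+o(|\zeta|)$. Suppose that $F=G\circ\varphi$ is $V$-convex. Let $\chi\ge0$ be smooth, with compact support and integral $1$. Convexity of $\lambda F$ for all $\lambda\in V^*$ gives, for small $\varepsilon$,
$$Q_\varepsilon(u):=\frac1{2\varepsilon^2}\int F(\varepsilon\zeta)\,\partial_u^2\chi(\zeta)\,d\zeta\in V .$$
Uniformly on the support of $\chi$,
$$F(\varepsilon\zeta)=G(0)+A\varphi(\varepsilon\zeta)+\varepsilon^2Q(\zeta)+o(\varepsilon^2).$$
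Hence $Q_\varepsilon=Q+B_\varepsilon+o(1)$ as quadratic maps, with $B_\varepsilon$ taking values in $W$. The term $\delta|u|^2e$ absorbs the error. ∎

**LEMMA 2.** *An obstruction for $\mathbf R_+\times S$ on $\mathbf R^n$ gives a problem in $n$ variables which satisfies* (H) *and is not convexifiable. An obstruction for $S$ on $\mathbf R^n$ gives a regular such problem in $n+1$ variables. In both, $h$ is absent, and $f,g$ are polynomials of degree at most two.*

**Proof.** Let $(Q,W)$ be an obstruction for $V$. There is $\delta>0$ for which $Q+3\delta|\cdot|^2e$ has no lifting. Otherwise there are corrections $B_\delta$ with $\delta\to0$. They are bounded, since a normalized limit of an unbounded sequence would be a nonzero map into $W\cap V$. A limit of them then lifts $Q$, which is impossible.

Choose a linear map $A$ of $\mathbf R^n$ onto $W$, and put $G(x)=Ax+Q(x)+\delta|x|^2e$. If $V=\mathbf R_+\times S$, take $(f,g)=G$ and $a=0$. Then (H) holds, and Lemma 1 excludes convexifiability.

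If $V=S$, take $a=0$ and
$$f(x,s)=s,\qquad g(x,s)=G(x)-se+s^2e.$$
The multipliers are $(v(e),v)$, with $0\ne v\in S^*\cap W^\perp$. So the problem is regular and satisfies (H). Suppose it convexifiable. Apply Lemma 1 with the interior point $(1,e)$, and restrict to $s=0$. This gives a quadratic form $\beta$ and a $W$-valued quadratic map $B$ with
$$\beta(x)+\delta|x|^2\ge0,\qquad Q(x)+B(x)-\beta(x)e+2\delta|x|^2e\in S .$$
Thus $Q(x)+B(x)+3\delta|x|^2e\in S$, a contradiction. ∎

## 3. Fritz John problems

**THEOREM 1.** *Fix $n\ge2$ and a proper cone $S$ of dimension $m$. Every problem* (P) *with these $n$ and $S$ which satisfies* (H) *is convexifiable if and only if $S$ is circular and either $m\le3$ or $n=2$. In those cases the problem is strictly convexifiable by a $C^2$ chart.*

This follows from Lemmas 1 and 2 together with the next two lemmas.

**LEMMA 3.** *Every admissible pair on $\mathbf R^n$ has a strict lifting if* (a) *$V$ is circular, or* (b) *$\dim V\le3$, or* (c) *$V=\mathbf R_+\times L_m$, with $m\le3$ or $n=2$.*

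**Proof.** By compactness of the unit sphere, admissibility persists when a small multiple of $|u|^2e$ is subtracted. So it is enough to find a lifting for each admissible pair. Admissibility also persists when a circular factor $L$ is *narrowed*, that is, replaced by a nearby circular cone inside $\{0\}\cup\operatorname{int}L$.

If $W$ contains a point $y\in\operatorname{int}V$, add a large multiple of $|u|^2y$ to $Q$. Assume from now on that $W$ misses $\operatorname{int}V$.

(a) After narrowing, $W\cap V=\{0\}$. A Lorentz transformation then takes $W$ to the span of the last few coordinate vectors. Setting those coordinates to zero is a projection $\pi$ along $W$, which maps $V$ onto a circular section of $V$. Hence $\pi Q$ is a lifting.

(b) Assume $W\ne\{0\}$. The image of $\operatorname{int}V$ in $E/W$ is an open convex cone omitting $0$, in dimension at most two. It contains a basis of $E/W$ whose nonnegative span includes the compact set $\{Q(u)+W:|u|=1\}$. Choose preimages of this basis in $V$, and extend linearly. The resulting right inverse of the quotient map gives a lifting.

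(c) Let $W_0=\{y:(0,y)\in W\}$. If $W=\{0\}\times W_0$, apply (a). Otherwise
$$W=\mathbf R(1,-\ell)\oplus(\{0\}\times W_0)$$
for some $\ell$, and $W_0$ misses $\operatorname{int}L_m$. Narrowing, and projecting along $W_0$ as in (a), reduces to the case $W=\mathbf R(1,-\ell)$, without increasing $m$. By subtracting a quadratic multiple of $(1,-\ell)$, assume that $Q=(0,R)$. Then
$$R(u)\in\operatorname{int}L_m+\mathbf R_+\ell\qquad(u\ne0).$$
If $\ell\in L_m$, then $Q$ is already a lifting. Otherwise, after narrowing again, $\pm\ell\notin L_m$, and an automorphism of $L_m$ makes $\ell$ the last coordinate vector.

Write $R=(R_0,\dots,R_{m-2},b)$ and $D=R_0^2-R_1^2-\dots-R_{m-2}^2$. For $u\neq0$ one has $R_0>0$, $D>0$ and $b>-\sqrt D$. It suffices to find a quadratic form $b'$ with
$$b'\le b,\qquad b'^2\le D, \tag{2}$$
since $(b-b',R_0,\dots,R_{m-2},b')$ is then a lifting.

If $m=2$, take $b'=-R_0$.

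If $m=3$, then $D=pq$, where $p,q=R_0\pm R_1$ are positive definite, and so $p+2bs^2+qs^4\ge0$ for real $s$. By Theorem 0(v), this form equals $|(M_0+M_1s+M_2s^2)u|^2$. Thus
$$p=|M_0u|^2,\qquad q=|M_2u|^2,\qquad b=\tfrac12|M_1u|^2+\operatorname{re}\langle M_0u,M_2u\rangle,$$
and $b'=\operatorname{re}\langle M_0u,M_2u\rangle$ satisfies (2).

If $n=2$, choose $b'$ of least trace in the nonempty compact set of forms with $-\sqrt D\le b'\le b$. The function $\gamma=b'+\sqrt D\ge0$ is smooth on the unit circle. It has a zero, since otherwise $\varepsilon|u|^2$ could be subtracted from $b'$. Its zeros are not just one nondegenerate antipodal pair, since otherwise $\varepsilon l^2$ could be subtracted, where $l$ is a linear form vanishing there. So $\gamma$ vanishes doubly on two lines, or to order at least four on one line. The binary quartic
$$D-b'^2=\gamma\,(\sqrt D-b')$$
is therefore $c\,l_1^2l_2^2$, for nonzero linear forms $l_1,l_2$. It is nonnegative near a zero of $\gamma$, so $c\ge0$. This proves (2). ∎

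**LEMMA 4.** *The cone $\mathbf R_+\times S$ has an obstruction on $\mathbf R^2$ if $S$ is not circular, and on $\mathbf R^3$ if $S=L_m$ with $m\ge4$.*

**Proof.** It suffices to find $\ell\in Y$ and a quadratic map $R:\mathbf R^n\to Y$ such that:

1. $vR(u)\ge0$ for all $u$, whenever $v\in S^*$ and $v(\ell)\ge0$;
2. there are a basis $u^1,\dots,u^n$ and $v_i\in S^*$ with $v_i(\ell)>0$ and $v_iR(u^i)=0$;
3. $R$ is not $S$-valued.

Indeed, condition 2 gives $-\ell\notin S$, so $S+\mathbf R_+\ell$ is closed. By condition 1, it contains the values of $R$. A lifting of $((0,R),\mathbf R(1,-\ell))$ would give a positive semidefinite form $p$ with $R-p\ell$ taking values in $S$. Condition 2 forces every $p(u^i)=0$. Hence $p=0$, contrary to condition 3.

*Let $S$ be noncircular.* By Theorem 0(ii) and passage to a section, assume that $m=3$. Then $S^*$ is generated by the functionals $v_y=(1,y)$, $y\in K$, where the plane convex body $K$ is not an ellipse. Take its circumscribed ellipse of least area to be the unit disc.

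The contact set is closed, has at least three points, and is not the whole circle. After a rotation, there are contact points $(\pm b,c)$ with $b>0$, there are none with $y_2>c$, and there is another, $z$, with $z_2<c$. Choose $\eta>0$ with $z_2<c-2\eta$, and put
$$\Gamma=K\cap\{y_2\ge c-\eta\},\qquad k(y)=(y_2-c)(y_2-c+2\eta),\qquad F=1-|y|^2-\varepsilon k .$$
Since $k\le0$ wherever $\Gamma$ meets the circle, and $F(\pm b,c)=0$, compactness gives
$$0\le\mu:=-\min_\Gamma F=o(\varepsilon)\qquad(\varepsilon\downarrow0).$$
Maximize $\alpha$ subject to $\alpha+\beta y_1\le F$ on $\Gamma$. The pair $(-\mu,0)$ is feasible, and every feasible pair has $\alpha+|\beta|b\le0$. So a maximizer exists, with $\alpha,\beta=o(\varepsilon)$. Let $q=F-\alpha-\beta y_1$. For small $\varepsilon$:

- $\{q\ge0\}$ is an ellipse containing $\Gamma$;
- $q(z)=-\varepsilon k(z)+o(\varepsilon)<0$;
- $q\ge\varepsilon\eta^2-o(\varepsilon)>0$ on $\Gamma\cap\{y_2=c-\eta\}$;
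- $q>0$ on $\Gamma\cap\{y_1=0\}$, since this is a compact subset of the open disc.

If $q$ had no zero in $\Gamma$ with $y_1>0$, then $q-\tau y_1$ would be positive on $\Gamma$ for small $\tau>0$, and $\alpha$ could be increased. The same applies to $y_1<0$. Thus $q$ has two distinct zeros in $\Gamma$, both with $y_2>c-\eta$.

Let $\omega$ map $\{q\ge0\}$ affinely onto the unit disc. Define $\ell$ and $R$ by
$$v_y(\ell)=y_2-c+\eta,\qquad v_yR(u)=|u|^2-\langle\omega(y),(u_1^2-u_2^2,\,2u_1u_2)\rangle .$$
Condition 1 holds because $|\omega|\le1$ on $\Gamma$. The two zeros of $q$ give condition 2, and $z$ gives condition 3.

*Let $S$ be circular.* Assume that $m=4$. Put
$$x(u)=\sqrt3\,(u_2u_3,u_1u_3,u_1u_2),\qquad R(u)=(|u|^2,x(u)).$$
Let $\Sigma$ consist of the eight vectors $(\pm1,\pm1,\pm1)/\sqrt3$, and let $\nu=(1,1,1)/\sqrt3$. For $|u|=1$,
$$1-|x(u)|^2=\tfrac32\sum_j(u_j^2-\tfrac13)^2\ge\tfrac12\operatorname{dist}(u,\Sigma)^2. \tag{3}$$
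Here $x(\pm\nu)=\nu$. The other points of $\Sigma$ are $\pm u^1,\pm u^2,\pm u^3$, where the $u^i$ form a basis and $\langle x(u^i),\nu\rangle=-\frac13$.

Take $\ell=(1,2\nu)$, and represent $S$ as the cone over $\{1\}\times E_\varepsilon$, where
$$E_\varepsilon=\{x:|x|^2+\varepsilon(\langle x,\nu\rangle+\tfrac13)^2\le1\}.$$
For small $\varepsilon>0$, the convex hull of $E_\varepsilon$ and $2\nu$ contains a fixed neighbourhood of $\nu$. It therefore contains $x(u)$ for unit $u$ in fixed neighbourhoods of $\pm\nu$. For the remaining unit vectors,
$$|\langle x(u),\nu\rangle+\tfrac13|\le\text{const}\cdot\operatorname{dist}(u,\Sigma),$$
so (3) gives $x(u)\in E_\varepsilon$ for small $\varepsilon$. This proves condition 1. The functionals $v_i(t,x)=t-\langle x,x(u^i)\rangle$ give condition 2, and $\nu\notin E_\varepsilon$ gives condition 3. ∎

## 4. Nearly circular cones

For a convex body $C$, write $\widehat C$ for the cone generated by $\{1\}\times C$.

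**THEOREM 2.** *There is $\varepsilon>0$ with the following property. If $\Delta\subset\mathbf R^9$ is a convex body with $\mathbb B\subset\Delta\subset(1+\varepsilon)\mathbb B$, and $\widehat\Delta$ has no obstruction on $\mathbf R^{10}$, then $\Delta$ is an ellipsoid.*

The proof uses a quadratic map which touches a circular cone in ten rays, and whose contacts can be moved independently.

Let $\mathcal H$ be the real space of Hermitian matrices indexed by $\mathbf Z/5$, with the trace inner product. Let $u^1,\dots,u^5$ be the standard basis of $\mathbf C^5$, and $u^6,\dots,u^{10}$ the orthonormal Fourier basis. Put $U_i=u^iu^{i*}$.

The first five $U_i$ span the real diagonal matrices, and the last five span the Hermitian circulants. So their joint span $\mathcal U$ consists of those $X\in\mathcal H$ for which $X_{j,j+s}$ is independent of $j$ for each $s\ne0$. It has dimension $9$. Up to a factor, the only relation is
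$$\sum\kappa_iU_i=0,\qquad \kappa_i=1\ \ (i\le5),\qquad\kappa_i=-1\ \ (i>5). \tag{4}$$
Let $\mathcal M$ be the manifold of rank-one orthogonal projections. Its tangent space at $U_i$ is $T_i=\{u^iv^*+vu^{i*}:v\perp u^i\}$. Then
$$\mathcal M\cap\mathcal U=\{U_1,\dots,U_{10}\},\qquad T_i\cap\mathcal U=\{0\},\qquad\bigcap_i(\mathcal U+T_i)=\mathcal U. \tag{5}$$

For the first assertion, suppose that $uu^*\in\mathcal U$ and that $u$ has two nonzero entries. For some $s\ne0$, the product $u_j\bar u_{j+s}$ is then a nonzero constant. Hence $|u_j|=|u_{j+2s}|$, all the moduli are equal, and $u_{j+s}/u_j$ is constant. So $u$ is a multiple of a Fourier vector.

For the second, if $i\le5$ then a member of $T_i$ has zero diagonal and vanishes outside one row and column, so it lies in $\mathcal U$ only if it is zero. Conjugation by the Fourier matrix preserves $\mathcal U$, and gives the cases $i>5$.

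For the third, let $X$ be in the intersection. Use the standard basis vector with an index outside $\{j,j+s,j+2s\}$ to obtain $X_{j,j+s}=X_{j+s,j+2s}$. Since each $s\ne0$ generates $\mathbf Z/5$, it follows that $X\in\mathcal U$.

Identify the traceless part of $\mathcal U$ isometrically with $\mathbf R^8$. Let $z(X)$ be $\sqrt5/2$ times the orthogonal projection of $X$ on it. Then
$$1-|z(U)|^2=\tfrac54\operatorname{dist}(U,\mathcal U)^2\qquad(U\in\mathcal M). \tag{6}$$
The ten points $z_i=z(U_i)$ are unit vectors. Their only affine relation has the coefficients $\kappa_i$, so any nine are affinely independent.

**LEMMA 5.** *There are $\eta>0$ and $\rho\in(0,1)$ with the following property. Let $C\subset\mathbf R^8$ be a convex body containing $(1-\eta)\mathbb B$. For $1\le i\le10$, let the point $p_i$ and the unit vector $\nu_i$ be within $\eta$ of $z_i$, and suppose that $p_i-\rho\nu_i+\rho\mathbb B\subset C$. Then any nine of the $p_i$ are affinely independent, and there is a linear map $\Lambda:\mathcal H\to\mathbf R\times\mathbf R^8$ with*
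$$\Lambda(\mathcal M)\subset\widehat C,\qquad\Lambda(U_i)=c_i(1,p_i),\quad c_i>0 .$$

**Proof.** For small $\eta$ the affine independence persists, and there are $c_i$ near $1$ with $\sum\kappa_ic_i(1,p_i)=0$. By (4), the prescribed values therefore define $\Lambda$ on $\mathcal U$. Put $\lambda_i(t,p)=\langle\nu_i,tp_i-p\rangle$, and require in addition that
$$\lambda_i\Lambda|_{T_i}=0\qquad(1\le i\le10). \tag{7}$$
For the unperturbed data $p_i=\nu_i=z_i$, the map $\Lambda_0=(\operatorname{tr},z)$ satisfies these equations, because $\langle z_i,z(U)\rangle$ is greatest on $\mathcal M$ at $U_i$.

For the same data, the linear map
$$\operatorname{Hom}(\mathcal H/\mathcal U,\mathbf R^9)\to\bigoplus T_i^*,\qquad\Lambda'\mapsto(\lambda_i\Lambda'|_{T_i})_i$$
is surjective. To see this, suppose that $\sum\lambda_i\otimes[X_i]=0$, where $X_i\in T_i$ and brackets denote classes modulo $\mathcal U$. The only relation among the $\lambda_i=(1,-z_i)$ has the coefficients $\kappa_i$. Hence the classes $\kappa_i[X_i]$ coincide. They vanish by the third part of (5), and then $X_i=0$ by the second part.

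Surjectivity persists for nearby data, with a uniformly bounded right inverse. So (7) can be satisfied, with $\Lambda\to\Lambda_0$ as $\eta\to0$.

For $U\in\mathcal M$, write $\Lambda(U)=t(U)(1,p(U))$. Then $t\to1$ and $p\to z$ in $C^2(\mathcal M)$. The point $p(U)$ lies in the $i$th ball exactly when
$$F_i(U):=2\rho\langle\nu_i,p_i-p(U)\rangle-|p(U)-p_i|^2\ge0 .$$
By (7), $F_i$ and its derivative vanish at $U_i$. For the unperturbed data,
$$F_i=\rho(1-|z|^2)-(1-\rho)|z-z_i|^2 .$$
By (5) and (6), $\rho<1$ can be fixed so that each of these functions has positive definite Hessian on a closed coordinate ball $N_i$ about $U_i$. This persists for small $\eta$, so $F_i\ge0$ on $N_i$. Outside the $N_i$, (5) and (6) bound $|z|$ by a constant less than $1$. Hence $|p|\le1-\eta$ there, when $\eta$ is small. Thus $p(\mathcal M)\subset C$. ∎

**Proof of Theorem 2.** Fix $\eta,\rho$ from Lemma 5. Below, $o(1)$ refers to $\varepsilon\to0$, uniformly in all other choices.

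*Step 1. Part of almost every shadow boundary is flat.* For a unit vector $d$, let $C_d$ be the orthogonal projection of $\Delta$ on $d^\perp$. Call $p\in\partial C_d$ *good* if it lies on a ball of radius $\rho$ contained in $C_d$.

Each boundary point of $C_d$ is within $o(1)$ of its outer unit normals. Also, each unit $z\in d^\perp$ is within $o(1)$ of a good point. For, take the largest $s$ with $sz+\rho\mathbb B\subset C_d$. Then $s=1-\rho+o(1)$, and a contact point $sz+\rho\nu$ has norm at least $1$, which forces $\nu=z+o(1)$.

Let $\Omega$ be the set of $d$ parallel to no segment in $\partial\Delta$. It has full measure, by Theorem 0(iii). For $d\in\Omega$ and $p\in\partial C_d$, there is a unique $\sigma(p)$ with $p+\sigma(p)d\in\Delta$, and $\sigma(p)=o(1)$. It will be shown that there is an affine function $\alpha_d$ on $d^\perp$, with coefficients $o(1)$, such that
$$\sigma(p)=\alpha_d(p)\quad\text{for every good }p. \tag{8}$$

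Let $I:\mathbf R^8\to d^\perp$ be a linear isometry of a fixed orientation. Take any good points $p_i$ within $\eta/2$ of $Iz_i$. Lemma 5 gives a quadratic map $u\mapsto\Lambda(uu^*)$ from $\mathbf C^5=\mathbf R^{10}$ into $\widehat{C_d}\subset\widehat\Delta+\mathbf R(0,d)$. Since there is no obstruction, some real quadratic form $\beta$ satisfies
$$\Lambda(uu^*)+\beta(u)(0,d)\in\widehat\Delta .$$
Uniqueness of $\sigma$ gives $\beta(u^i)=\beta(\sqrt{-1}\,u^i)=c_i\sigma(p_i)$. Computing the trace of $\beta$ in the two resulting real orthonormal bases, and using (4), gives
$$\sum\kappa_ic_i\sigma(p_i)=0,\qquad\sum\kappa_ic_i(1,p_i)=0 .$$
So $\sigma$ agrees with an affine function at these ten points.

Any nine of the points determine that function. By changing one point at a time, it follows that the function depends only on $I$. It is locally constant in $I$, since points within $\eta/4$ of the $Iz_i$ serve also for nearby isometries. By connectedness it is independent of $I$. Each good point is close to some $Iz_1$, so (8) follows. The coefficients are $o(1)$ because the ten values are.

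Limits of good points are good when $d$ varies. Uniqueness of $\sigma$ therefore shows that $\alpha_d$ depends continuously on $d\in\Omega$.

*Step 2. Inscribed ellipsoids can be transported.* Fix any unit vector $d_0$. Write $\mathbf R^9=\mathbf R^8\oplus\mathbf Re_9$, and choose $R_0\in SO(9)$ with $R_0e_9=d_0$. Let $\xi_t\in\mathbf R^8$ be a unit vector which is constant on each of the eight intervals $(j\pi,(j+1)\pi)$ in $[0,8\pi]$. Define rotations $R_t$ by
$$\dot R_t=R_t\Xi_t,\qquad\Xi_te_9=-\xi_t,\qquad\Xi_tp=\langle\xi_t,p\rangle e_9\quad(p\in\mathbf R^8).$$
The direction $d_t=R_te_9$ describes eight half great circles between $d_0$ and $-d_0$. Moreover $R_{8\pi}=R_0\operatorname{diag}(O,1)$, where $O$ is the product of the reflections with the eight chosen normals.

By Fubini's theorem, almost every choice of these vectors has $d_t\in\Omega$ for almost all $t$. Only such choices will be used. The corresponding $O$ are dense in $SO(8)$, since each rotation is a product of eight reflections.

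Put $C_t=R_t^{-1}C_{d_t}\subset\mathbf R^8$ and $\alpha_t=\alpha_{d_t}\circ R_t$. Define affine maps $\Phi_t$ of $\mathbf R^8$ by
$$\partial_t\Phi_t(x)=\alpha_t(\Phi_t(x))\,\xi_t,\qquad\Phi_0=\mathrm{id}.$$
This is a linear differential equation with bounded measurable coefficients. Its solution is Lipschitz in $t$, and $\Phi_t=\mathrm{id}+o(1)$.

For an ellipsoid $E$ near $\mathbb B$, with centre $c$, put
$$s(t)=\max\{s:\Phi_t(c+s(E-c))\subset C_t\}.$$
The formula for $s(t)$ in terms of support functions shows that it is Lipschitz. An ellipsoid sufficiently near $\mathbb B$ is a union of balls of radius $\rho$. Hence there is a fixed neighbourhood $\mathcal N$ of $\mathbb B$, among ellipsoids, such that for $E\in\mathcal N$ and small $\varepsilon$, every contact point of $\Phi_t(c+s(t)(E-c))$ with $\partial C_t$ is good.

Let $E\in\mathcal N$. Take $t\notin\pi\mathbf Z$ at which $d_t\in\Omega$, $s'(t)$ exists, and the differential equation holds. Choose $v\in E-c$ so that
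$$p_\tau=\Phi_\tau(c+s(\tau)v)\in C_\tau$$
is a contact point when $\tau=t$. Let $\nu$ be the outer normal there. Choose $\sigma_\tau$ with $R_\tau(p_\tau+\sigma_\tau e_9)\in\Delta$. By compactness, uniqueness of $\sigma$, and (8), $\sigma_\tau\to\alpha_t(p_t)$ as $\tau\to t$. Since the support function of $\Delta$ at $R_t\nu$ equals $\langle p_t,\nu\rangle$,
$$\begin{aligned}
0&\ge\langle R_\tau(p_\tau+\sigma_\tau e_9),R_t\nu\rangle-\langle p_t,\nu\rangle\\
&=\langle p_\tau-p_t,\nu\rangle-(\tau-t)\,\alpha_t(p_t)\langle\xi_t,\nu\rangle+o(|\tau-t|)\\
&=(\tau-t)\,s'(t)\,\langle D\Phi_t\,v,\nu\rangle+o(|\tau-t|).
\end{aligned}$$
Here $D\Phi_t$ is the linear part of $\Phi_t$, and $\langle D\Phi_tv,\nu\rangle>0$ because $\Phi_t(c)$ is interior to $C_t$. Both signs of $\tau-t$ are allowed, so $s'(t)=0$. Thus $s$ is constant.

Now $C_{8\pi}=O^{-1}C_0$. So the affine map $\gamma=O\Phi_{8\pi}=O+o(1)$ satisfies, for all $E\in\mathcal N$,
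$$E\subset C_0\iff\gamma E\subset C_0,\qquad E\subset\operatorname{int}C_0\iff\gamma E\subset\operatorname{int}C_0. \tag{9}$$

*Step 3. Every projection is an ellipsoid.* Let $J$ be the inscribed ellipsoid of $C_0$ of greatest volume. It is within $o(1)$ of $\mathbb B$, so both $J$ and $\gamma^{-1}J$ belong to $\mathcal N$. By (9), both $\gamma J$ and $\gamma^{-1}J$ lie in $C_0$. Therefore $\gamma$ preserves volume, and $\gamma J=J$ by uniqueness.

Fix $\theta<1$ so close to $1$ that $E_x=x+\theta(J-x)$ lies in $\mathcal N$ for all $x\in\partial J$. The point $x$ belongs to the nonempty compact set $Z=J\cap\partial C_0$ exactly when $E_x\not\subset\operatorname{int}C_0$. Since $\gamma E_x=E_{\gamma x}$, (9) gives $\gamma Z=Z$.

Take $J$ to $\mathbb B$ by an affine map $\mathrm{id}+o(1)$. The symmetries of $(J,Z)$ become a closed subgroup of $O(8)$, which has an element within $o(1)$ of each rotation. For small $\varepsilon$, such a subgroup contains $SO(8)$.

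For if not, take a sequence of counterexamples, with errors tending to zero. Along a subsequence, their Lie algebras have constant dimension and converge to a proper ideal of the simple algebra $\mathfrak{so}(8)$. So these groups are finite. By Theorem 0(vi), their $N$th powers commute, for some fixed $N$. In the limit, $N$th powers commute in $SO(8)$. This is impossible, since every rotation is an $N$th power.

Consequently $Z=\partial J$, and so $C_0=J$. As $d_0$ was arbitrary, each central hyperplane section of the polar body of $\Delta$ is an ellipsoid. By Theorem 0(ii), the polar body is an ellipsoid, and hence so is $\Delta$. ∎

## 5. Regular problems

A boundary point of a convex body has *positive curvature* if, in suitable affine coordinates centred there, the body is locally $\{(x,t):t\ge|x|^2+o(|x|^2)\}$. Every convex body with $C^2$ boundary has such a point.

**THEOREM 3.** *There is an absolute constant $m_0$ such that the following holds for each proper cone $S$ of dimension $m$.*

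(a) *If $S$ is circular, or $m\le3$, or $S=\mathbf R_+\times L_3$, then every regular problem* (P) *satisfying* (H) *is strictly convexifiable by a $C^2$ chart.*

(b) *Let $S$ be none of these. Suppose that one of the following holds:*

- (i) *$m\ge m_0$;*
- (ii) *$m\ge10$, and a base of $S$ has a point of positive curvature;*
- (iii) *$S$ is a product of two proper cones of positive dimension;*
- (iv) *$S$ is the cone of real positive semidefinite matrices of some order.*

*Then some regular problem* (P) *satisfies* (H) *but is not convexifiable. It has at most eleven variables, no equality constraint, and polynomial data of degree at most two.*

**Proof.** (a) In (1), write $A=(A_0,A_1)$ and $Q=(Q_0,Q_1)$. By regularity and separation, there is $d$ with $e=-A_1d\in\operatorname{int}S$. If $A_0=0$, then $Q_0$ is positive definite, and adding a large multiple of $|u|^2(0,e)$ gives a strict lifting. Otherwise, perturb $d$ so that $A_0d\ne0$. If $A_0d<0$, then $W$ meets the interior of $\mathbf R_+\times S$, and again there is a strict lifting.

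It remains to consider $A_0d=1$, after scaling. Then $W=\mathbf R(1,-e)\oplus(\{0\}\times W_0)$ for a subspace $W_0$. With $R=Q_1+Q_0e$, the pair $(R,W_0)$ is admissible for $S$. Lemma 3 gives it a strict lifting $R+B$. For small $\delta>0$,
$$\bigl(\delta|u|^2,\ R(u)+B(u)-\delta|u|^2e\bigr)$$
is a strict lifting of $(Q,W)$. Lemma 1 now applies.

(b) By Lemma 2, it suffices to find an obstruction for $S$ on $\mathbf R^{10}$.

For (i) and (ii), suppose that there is none. The ten-dimensional subspaces meeting $\operatorname{int}S$ form a connected set, on which the section of $S$ varies continuously. Those giving a circular section form a closed subset. By Theorem 2, this subset is also open. If it is nonempty, all these sections are circular, and then $S$ is circular by Theorem 0(ii). This would be a contradiction, so it remains to find one section to which Theorem 2 applies.

In case (i), Theorem 0(iv) supplies one, using $k=9$ and the $\varepsilon$ of Theorem 2. This defines $m_0$.

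In case (ii), place the base in the hyperplane $s=1$, with the coordinates $(x,t)$ above. Apply the linear maps $(s,x,t)\mapsto(s,jx,j^2t)$, and let $j\to\infty$. The bases converge locally to $\{t\ge|x|^2\}$. Any limit of the cones is a closed convex cone in $\{s\ge0\}$ with this slice at $s=1$. It is therefore the circular cone $\{st\ge|x|^2,\ s,t\ge0\}$. So $S$ has sections arbitrarily near to circular ones, up to linear isomorphism.

In case (iii), if one factor is a half-line, then Lemma 4 applies directly. Otherwise $S$ has a section $\mathbf R_+^4=\mathbf R_+\times\mathbf R_+^3$, to which Lemma 4 applies.

In case (iv), the order is at least three, and by passing to a section it may be taken to be three. For $u\in\mathbf R^2$, put $y=(u_1^2-u_2^2,\,2u_1u_2)^T$ and
$$Q(u)=\begin{bmatrix}|u|^2&y^T\\ y&\tfrac12|u|^2I\end{bmatrix}.$$
Let $W$ consist of the traceless symmetric matrices supported in the lower $2\times2$ block. For $u\ne0$, the Schur complement shows that $Q(u)+W$ contains exactly one positive semidefinite matrix. Its lower block is $yy^T/|u|^2$, which is not quadratic in $u$. So $(Q,W)$ is an obstruction. ∎

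REMARKS. Dually, an obstruction for $S$ is a linear map from $W^\perp$ to the symmetric matrices which is positive on $S^*\cap W^\perp$, but has no extension positive on $S^*$. The proof thus shows that, for $m\ge m_0$, circular cones are characterized by the extension of positive maps from hyperplanes through the interior, with matrices of order ten as the only target.

The cone $\mathbf R_+\times L_3$ shows that this characterization fails in dimension four. No estimate of $m_0$ is obtained here, and the regular case for $4\le m<m_0$ is settled only for the cones covered by Theorem 3.
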